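# The Exact Feasible Region of SDP-Based Receding-Horizon LQR with a Single Bounded Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines the initial states at which the input-constrained receding-horizon linear quadratic regulator (LQR) of Zheng and Sznaier is feasible. For a stabilizable single-input plant, a state is feasible exactly when its unstable component is interior to the convex hull of the steady states produced by unit sinusoids. The closure of this region contains every controlled invariant ellipsoid centered at the origin. We compare the region with the null controllable region for plants with $\nu\ge1$ poles outside the unit circle. A dilation by $2\nu-1$ always covers the latter, and this constant is sharp. Conversely, every such plant requires a dilation of at least $\sqrt\nu/(4e)$, and this order is sharp. When the unstable poles are real and positive, the worst-case feasible fraction of the controllable volume is exactly $1/\nu!$. The data-driven region lies inside the known-model region and approaches it as the consistency set shrinks to a point.

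## I. INTRODUCTION

A common way to enforce an input bound is to confine the state to an invariant ellipsoid on which a linear feedback does not saturate. The ellipsoid and the gain come from a semidefinite program (SDP), which can be solved again at every step [1]. Zheng and Sznaier [2] combine this idea with the data-driven LQR of [3] and with online updates of the consistency set. With a known, Schur stable model, their program is feasible at every state. For unstable plants, they note in [2, Remark 2] that the region of attraction is known only implicitly, as the set where their linear matrix inequalities (LMIs) are feasible. We ask what this set is, and how many controllable states it misses.

Invariant ellipsoids under saturation have been studied extensively. Exact invariance conditions for single-input systems appear in [4], [5], and the largest invariant ellipsoid of a prescribed shape is analyzed in [6]. Convex hulls of finitely many invariant ellipsoids give larger regions [7]. Without poles outside the unit circle, low-gain feedback stabilizes any bounded set of states [8]. At the other end, the null controllable region describes what arbitrary bounded inputs can achieve [9]. To our knowledge, the union of invariant ellipsoids over all shapes and gains has not been identified for unstable plants, nor compared sharply with that region.

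The main contributions, all for stabilizable single-input plants, are the following:

1. A closed-form description of the feasible region, whose support function is an $H_\infty$ norm.
2. The sharp worst-case dilation factor $2\nu-1$ between this region and the null controllable region. The peak-gain bound of Boyd and Doyle [10] would give $2\nu$, and we refine it.
3. A loss of order at least $\sqrt\nu$ for every choice of $\nu$ unstable poles.
4. The sharp volume fraction $1/\nu!$ when the unstable poles are real and positive.

Section II fixes the setting. Section III identifies the region, and Section IV quantifies its conservatism. Section V treats the data-driven case, Section VI gives examples, and Section VII concludes.

## II. PRELIMINARIES

### A. Notations

We write $j=\sqrt{-1}$, $v^H$ for a conjugate transpose, and $*$ for a block fixed by symmetry. The Euclidean and spectral norms are denoted by $\|\cdot\|$. For $f(z)=\sum_{k\ge0}g_kz^k$ analytic on the closed unit disc, let
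$$\|f\|_\infty=\max_{|z|=1}|f(z)|,\qquad \|f\|_1=\sum_k|g_k|.$$
The support function of a set $\mathcal S$ is $c\mapsto\sup_{x\in\mathcal S}c^Tx$. For a list of numbers $\xi$, let $\Delta(\xi)=\prod_{i<k}|\xi_i-\xi_k|$.

### B. Receding-Horizon Constrained LQR

Consider the single-input plant
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad |u_k|\le1,\tag{1}$$
with $(A,B)$ stabilizable. Fix weights $Q\succeq0$, $R>0$ and a noise parameter $\epsilon\ge0$. At the current state $x$, Algorithm 1 of [2] minimizes $\tau\gamma$ over $P,M,W,\gamma$ and $\tau,\beta>0$, subject to
$$
\begin{gathered}
\begin{bmatrix}P-(\tau^{-1}+\epsilon)I&AP+BM\\ *&P\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\beta&M\\ *&P\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\beta&\beta x^T\\ *&P\end{bmatrix}\succeq0,\\
\begin{bmatrix}W&R^{1/2}M\\ *&P\end{bmatrix}\succeq0,\qquad \gamma\ge\operatorname{Tr}(QP)+W.
\end{gathered}\tag{2}
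$$
Starting from given $\tau_0>0$ and $P_0\succ0$, it also imposes $\tau_k\le\tau_{k-1}$ and $P_k\succeq P_{k-1}$. It then applies $u_k=M_kP_k^{-1}x_k$. Let $\mathcal F$ be the set of states at which the first step is feasible.

**Lemma 1.** *A state $x$ belongs to $\mathcal F$ if and only if there are $S=S^T$ and $Y$ such that*
$$L(S,Y)\doteq\begin{bmatrix}S&AS+BY\\ *&S\end{bmatrix}\succ0,\qquad Y^TY\preceq S,\qquad xx^T\preceq S.\tag{3}$$
*The set $\mathcal F$ is open, convex and contains the origin.*

*Proof.* Given (2), take $S=P/\beta$ and $Y=M/\beta$ and use Schur complements. Given (3), fix any admissible $\tau$ and take $P=\beta S$, $M=\beta Y$. All constraints hold once $\beta$, then $W$, then $\gamma$ are large enough.

The conditions (3) are jointly convex in $(S,Y,x)$. Replacing $S$ by $S+\eta I$ with small $\eta>0$ proves openness. Stabilizability gives a pair with $L(S,Y)\succ0$, and a small multiple of it satisfies (3) at $x=0$. ∎

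The next statement links feasibility to attraction. It is the argument of [2], with hypotheses added to keep $P_k$ bounded.

**Proposition 1.** *Let $Q\succ0$ and let the execution be disturbance-free. Suppose that $\tau_k\ge\underline\tau>0$, as on a finite grid, and that the returned objective values do not increase. Then the algorithm remains feasible, satisfies $|u_k|\le1$, and drives every $x_1\in\mathcal F$ to zero exponentially.*

*Proof.* Let $F_k=A+BM_kP_k^{-1}$. By (2), $|u_k|\le1$ and $F_kP_kF_k^T\preceq P_k-\tau_0^{-1}I$, so the solution at time $k$ is still feasible at time $k+1$. Since $\underline\tau\operatorname{Tr}(QP_k)\le\tau_1\gamma_1$, we have $P_k\preceq\bar pI$ for some $\bar p$. Hence $V_k=x_k^TP_k^{-1}x_k$ satisfies $V_{k+1}\le(1-1/(\tau_0\bar p))V_k$, and $\|x_k\|^2\le\bar pV_k$. ∎

### C. Null Controllable Region

Choose coordinates $x=(x^0,x^u)$ in which $A=\operatorname{diag}(A_0,A_u)$. Here $A_u$ carries the $\nu$ eigenvalues $\lambda_1,\dots,\lambda_\nu$ of modulus greater than one, which we call the *unstable poles*. The corresponding pair $(A_u,B_u)$ is controllable. Define
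$$G(z)=(A_u-zI)^{-1}B_u=\sum_{k\ge0}v_kz^k,\qquad v_k=A_u^{-k-1}B_u,\qquad f_c=c^TG\quad(c\in\mathbb R^\nu).$$
Along any bounded trajectory of (1),
$$x_0^u=-\sum_{k\ge0}v_ku_k.\tag{4}$$
The states that admissible inputs can steer asymptotically to zero form the set [9]
$$\mathcal N=\mathbb R^{n-\nu}\times\operatorname{int}\mathcal Z,\qquad \mathcal Z=\Big\{\sum_kv_ku_k:\ |u_k|\le1\Big\}.$$
The support function of $\mathcal Z$ is $\|f_c\|_1$. The zonotope volume formula [11] gives, on passing to the limit,
$$\operatorname{vol}\mathcal Z=2^\nu\sum_{k_1<\dots<k_\nu}\big|\det[v_{k_1},\dots,v_{k_\nu}]\big|.\tag{5}$$

### D. Contractions

**Lemma 2** (von Neumann [12]). *If $\|T\|\le1$ and $f$ is analytic on the closed unit disc, then $\|f(T)\|\le\|f\|_\infty$.*

**Lemma 3** (Parrott [13]). *Suppose that three blocks of a $2\times2$ block matrix are specified, and that the complete block row and the complete block column have norm at most one. Then the fourth block can be chosen so that the matrix has norm at most one.*

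### E. Problem Formulation

**Problem 1.** Describe $\mathcal F$ explicitly in terms of $(A,B)$, and compare it with $\mathcal N$ by dilation and by volume.

## III. The Feasible Region

Let
$$\mathcal H=\operatorname{conv}\big\{\operatorname{Re}[\zeta G(z)]:\ |\zeta|=|z|=1\big\}.$$
This is the convex hull of the bounded trajectories of the unstable subsystem under the inputs $\cos(\omega k+\phi)$. Its support function is $\|f_c\|_\infty$.

**Theorem 1.** *For every stabilizable single-input plant,*
$$\mathcal F=\mathbb R^{n-\nu}\times\operatorname{int}\mathcal H,$$
*with $\mathcal F=\mathbb R^n$ if $\nu=0$. Equivalently, (2) is feasible at $x$ if and only if*
$$c^Tx^u<\max_{|z|=1}\big|c^T(zI-A_u)^{-1}B_u\big|\qquad\text{for all }c\ne0.$$

*Proof.* Let $h$ be the support function of $\mathcal F$. Since $\mathcal F$ is open and convex, it suffices to show that $h$ is the support function of $\mathbb R^{n-\nu}\times\mathcal H$.

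**Outer Bound:** Let $(S,Y,x)$ satisfy (3). Put $K=YS^{-1}$, $F=A+BK$ and $T=S^{-1/2}FS^{1/2}$. Then $\|T\|<1$, $\|KS^{1/2}\|\le1$ and $\|S^{-1/2}x\|\le1$. Apply (4) to $u_k=KF^kx$ and use Lemma 2:
$$c^Tx^u=-KS^{1/2}f_c(T)S^{-1/2}x\le\|f_c\|_\infty.$$
Thus $h(0,c)\le\|f_c\|_\infty$.

**Limiting Solutions:** Let $\mathcal W$ be the set of $x$ for which (3) is solvable with $L\succeq0$ in place of $L\succ0$. Convex combinations with a strict solution at the origin show that $\mathcal W\subseteq\overline{\mathcal F}$.

Let $|z|=|\zeta|=1$, with $z$ not an eigenvalue of $A$. The vector $v=\zeta(zI-A)^{-1}B$ satisfies $Av+B\zeta=zv$. For $S=\operatorname{Re}(vv^H)$ and $Y=\operatorname{Re}(\zeta v^H)$,
$$L(S,Y)=\operatorname{Re}\left(\begin{bmatrix}zv\\ v\end{bmatrix}\begin{bmatrix}zv\\ v\end{bmatrix}^H\right)\succeq0,\qquad
\begin{bmatrix}1&Y\\ *&S\end{bmatrix}=\operatorname{Re}\left(\begin{bmatrix}\zeta\\ v\end{bmatrix}\begin{bmatrix}\zeta\\ v\end{bmatrix}^H\right)\succeq0.\tag{6}$$
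Also $S\succeq(\operatorname{Re}v)(\operatorname{Re}v)^T$, so $\operatorname{Re}v\in\mathcal W$.

Every $x$ in the Schur stable subspace of $A$ is in $\mathcal W$ as well. To see this, take $Y=0$ and $S=\sum_kA^kxx^T(A^T)^k$.

**Inner Bound:** Suppose $h(\tilde c)<\infty$. By the previous part, $\tilde c$ annihilates the stable subspace, and $|\tilde c^T(zI-A)^{-1}B|\le h(\tilde c)$ on the unit circle away from the eigenvalues of $A$.

The modes on the circle contribute a strictly proper term to this transfer function, with all of its poles on the circle. Boundedness forces that term to vanish. These modes are controllable, so $\tilde c$ annihilates them too. Hence $\tilde c=(0,c)$ and $h(0,c)\ge\|f_c\|_\infty$. ∎

**Remark 1.** The region does not depend on $Q,R,\epsilon,\tau_0$ or $P_0$. Global feasibility needs only $\nu=0$, so Jordan blocks on the unit circle are allowed, as the low-gain results of [8] suggest. The rank-one construction in (6) is familiar from duality proofs of the Kalman–Yakubovich–Popov lemma [14].

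Nonlinear feedback cannot enlarge the region as long as the certificate is an ellipsoid. The reduction to linear feedback is in the spirit of [4]–[6], and we give a direct proof.

**Corollary 1.** *Let $\mathcal E=\{x:x^TS^{-1}x\le1\}$ with $S\succ0$. If each $x\in\mathcal E$ admits $|u|\le1$ with $Ax+Bu\in\mathcal E$, then $\mathcal E\subseteq\mathbb R^{n-\nu}\times\mathcal H$. The same holds for convex hulls of such ellipsoids.*

*Proof.* Change coordinates so that $S=I$, and let $\mathcal K=\{K:\|A+BK\|\le1\}$. If some $K\in\mathcal K$ has $\|K\|\le1$, the pair $(I,K)$ shows that $\mathcal E\subseteq\mathcal W$. This covers the case $B=0$.

Otherwise, since $\mathcal K$ is closed and convex, some unit vector $y$ satisfies $Ky>1$ for all $K\in\mathcal K$. Choose $|u|\le1$ with $\|Ay+Bu\|\le1$, and prescribe $Ky=u$. Write $A+BK$ in orthonormal bases that begin with $y$ in the domain and with $B/\|B\|$ in the range.

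The first column has norm at most one. Rows $2,\dots,n$ do not depend on $K$, and they form a contraction by invariance of $\mathcal E$. The remaining entries can be assigned freely through $K$. Lemma 3 gives $K\in\mathcal K$ with $Ky=u\le1$, a contradiction. The last claim follows from convexity of $\mathcal H$. ∎

## IV. Comparison with the Null Controllable Region

In this section $\nu\ge1$. Define
$$\kappa=\min\{t:\mathcal Z\subseteq t\mathcal H\}=\max_{c\ne0}\frac{\|f_c\|_1}{\|f_c\|_\infty},\qquad \varphi=\frac{\operatorname{vol}\mathcal H}{\operatorname{vol}\mathcal Z}.$$
The input bound must be multiplied by $\kappa$ before the SDP accepts every state that the original actuator can recover. The number $\varphi$ is the fraction of those states that it accepts as posed, measured in the unstable coordinates. Both are invariant under coordinate changes, so they depend only on the unstable poles. Clearly $\kappa^{-\nu}\le\varphi\le1$.

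### A. The Worst Plant

**Theorem 2.** *Every plant (1) satisfies $\kappa\le2\nu-1$. For*
$$A_u=I+\operatorname{diag}(\delta,\delta^2,\dots,\delta^\nu),\qquad B_u=(\delta,\delta^2,\dots,\delta^\nu)^T,\tag{7}$$
*we have $\kappa\to2\nu-1$ and $\varphi\to1/\nu!$ as $\delta\downarrow0$.*

*Proof.* We follow the Hankel singular value method of [10]. The improvement comes from a joint bound on two of the singular values.

**An Invariant Ball:** Let $E=A_u^{-1}$ and $b=EB_u$, so that $v_k=E^kb$. Choose coordinates with $\sum_kv_kv_k^T=I$, that is, $EE^T+bb^T=I$. With $d=|\det E|\in(0,1)$,
$$\|b\|^2=1-d^2,\qquad \|B_u\|^2=b^T(I-bb^T)^{-1}b=\|b\|^2/d^2.$$
Set $K=-b^T/(1+d)$. The matrix $I+bK$ is symmetric, and its square is $I-bb^T=EE^T$. Therefore $A_u+B_uK=E^{-1}(I+bK)$ is orthogonal. The ball of radius $1/\|K\|$ is thus invariant with $|u|\le1$, and Corollary 1 gives
$$\frac{1+d}{\|b\|}\,\|c\|\le\|f_c\|_\infty.\tag{8}$$

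**Upper Bound:** Put $g_k=c^Tv_k$ and $V=[v_0,v_1,\dots]$, and define $O:\mathbb R^\nu\to\ell_2$ by $Oy=(c^TE^ky)_{k\ge0}$. The Hankel matrices
$$[g_{i+k}]_{i,k\ge0}=OV,\qquad [g_{i+k+1}]_{i,k\ge0}=OEV$$
have norm at most $\|f_c\|_\infty$. Since $VV^T=I$, their nonzero singular values are those of $O$ and $OE$.

The two diagonals together list each $g_k$ once. The absolute sum of a diagonal is at most the sum of the singular values. Hence $\|f_c\|_1$ is at most the sum of the $2\nu$ singular values of $O$ and $OE$.

Now $\|Ob\|=\|OEB_u\|=\|c\|$, so (8) yields
$$\sigma_{\min}(O)+\sigma_{\min}(OE)\le\frac{\|c\|}{\|b\|}+\frac{d\|c\|}{\|b\|}\le\|f_c\|_\infty.$$
Each of the other $2\nu-2$ singular values is at most $\|f_c\|_\infty$. Thus $\kappa\le2\nu-1$.

**Sharpness:** We use widely separated time scales, a standard device for such gain inequalities. For (7), $G_i(z)=\delta^i/(\delta^i+1-z)$. Its Taylor coefficients $\delta^i(1+\delta^i)^{-k-1}$ sum to one, and their mass on $\delta^{1/2-i}\le k<\delta^{-1/2-i}$ tends to one. These ranges are disjoint, so $\|f_c\|_1\to\sum_i|c_i|$.

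On the unit circle $\operatorname{Re}(1-z)\ge0$, and hence
$$|G_i|\le\frac{\delta^i}{|1-z|},\qquad |G_i-1|\le\frac{|1-z|}{\delta^i},\qquad |2G_i-1|\le1.$$
For each such $z$ there is therefore an index $i$ with $|G_l-1|\le\sqrt\delta$ for $l<i$ and $|G_l|\le\sqrt\delta$ for $l>i$. Let $s_i=c_1+\dots+c_i$ and $s_0=0$. Uniformly in $z$,
$$f_c(z)=\frac{s_i+s_{i-1}}2+\frac{s_i-s_{i-1}}2\,(2G_i(z)-1)+O(\sqrt\delta).$$
The main term has modulus at most $\max(|s_{i-1}|,|s_i|)$. Choosing $|1-z|=\delta^{i+1/2}$ gives $f_c(z)\to s_i$. Thus $\|f_c\|_\infty\to\max_i|s_i|$.

Convergence of the support functions gives the Hausdorff limits
$$\mathcal Z\to[-1,1]^\nu,\qquad \mathcal H\to\operatorname{conv}\{\pm(e_1+\dots+e_i):1\le i\le\nu\},\tag{9}$$
where the $e_i$ are the coordinate vectors. The limiting volumes are $2^\nu$ and $2^\nu/\nu!$. Finally, $c=(1,-2,2,-2,\dots)^T$ has $\sum_i|c_i|=2\nu-1$ and $\max_i|s_i|=1$. ∎

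**Remark 2.** In the limit (9), a state is controllable when each coordinate has modulus below one. It is feasible only when the sequence of its coordinates, followed by a zero, has total variation below one.

**Remark 3.** A fixed number $N$ of free moves before the ellipsoidal constraint does not improve the worst case. It replaces $\mathcal H$ by $A_u^{-N}\mathcal H+\sum_{k<N}[-v_k,v_k]$. For (7), this set has the same limit (9), because $A_u\to I$ and $v_k\to0$.

### B. Every Plant

The loss does not depend on separated time scales. To show this, we first prove that $\nu+1$ frequencies determine $\mathcal H$ up to a factor $\sqrt2$.

Let $a(z)=\prod_i(1-z/\lambda_i)$, so that $f_c=p/a$ with $p$ real and $\deg p<\nu$. Define the continuous phase $\psi(\omega)=\nu\omega/2-\arg a(e^{j\omega})$ with $\psi(0)=0$. It is odd, and
$$\psi(\omega+2\pi)=\psi(\omega)+\nu\pi,\qquad \psi'(\omega)=\frac12\sum_i\frac{|\lambda_i|^2-1}{|\lambda_i-e^{j\omega}|^2}>0.$$
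Define $0=\omega_0<\dots<\omega_\nu=\pi$ by $\psi(\omega_i)=i\pi/2$.

**Lemma 4.** *For every $c$, $\ \|f_c\|_\infty\le\sqrt2\,\max_{0\le i\le\nu}|f_c(e^{j\omega_i})|$.*

*Proof.* We use the classical zero-counting argument of M. Riesz for trigonometric polynomials; see [15]. Take $\psi$ as the independent variable. Normalize $\|f_c\|_\infty=1$, attained at $\psi_*$, and suppose that the maximum over the nodes is $m<1/\sqrt2$.

By symmetry and periodicity, $|f_c|\le m$ at all multiples of $\pi/2$. After a reflection if necessary, one such multiple $\psi_1$ lies in $(\psi_*,\psi_*+\pi/4]$.

Choose $|\zeta|=1$ so that $\zeta e^{-j\psi}f_c=1$ at $\psi_*$. Choose a small $\eta>0$ with $\cos(\pi/4+\eta)>m$, and choose $1<t<1/\cos\eta$. With $\psi_0=\psi_*-\eta$, let
$$\chi(\psi)=t\cos(\psi-\psi_0)-\operatorname{Re}[\zeta e^{-j\psi}f_c].$$
The signs of $\chi$ at $\psi_0,\psi_*,\psi_1$ are $+,-,+$. Its sign at $\psi_0+i\pi$ is $(-1)^i$ for $i=1,\dots,\nu$. So $\chi$ has at least $\nu+2$ zeros in $(\psi_0,\psi_0+\nu\pi)$, which corresponds to one turn of the circle.

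However, $|a|e^{-j\psi}=e^{-j\nu\omega/2}a$. Hence $e^{j\nu\omega/2}|a|\chi$ is a nonzero polynomial of degree at most $\nu$ in $e^{j\omega}$, a contradiction. ∎

**Theorem 3.** *Every plant (1) with $\nu\ge1$ satisfies*
$$\varphi\le\frac{4^\nu(\nu+1)^{\nu/2}}{\nu!}\le\Big(\frac{4e}{\sqrt\nu}\Big)^{\nu},\qquad \kappa\ge\frac{\sqrt\nu}{4e}.$$
*If the unstable poles are the roots of $z^\nu=\lambda$ with $\lambda>1$, then $\kappa\le\sqrt\nu$ and $\varphi\ge\nu^{-\nu/2}$.*

*Proof.* The argument rests on the principle that polytopes with few vertices have small volume, as in [16].

**Reduction to a Polytope:** Let $y_1,\dots,y_{2\nu}$ be the vectors $\operatorname{Re}G(e^{j\omega_i})$ for $0\le i\le\nu$ and $\operatorname{Im}G(e^{j\omega_i})$ for $0<i<\nu$. Lemma 4 gives $\|f_c\|_\infty\le2\max_l|c^Ty_l|$. Thus $\mathcal H\subseteq2\mathcal P$, where $\mathcal P=\operatorname{conv}\{\pm y_l\}$.

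We have $y_l=\sum_kv_kU_{kl}$, where $U_{kl}$ is the corresponding $\cos k\omega_i$ or $\sin k\omega_i$. Every row of $U$ has squared norm $\nu+1$.

**Volume:** Carathéodory's theorem, applied to the facets, shows that $\mathcal P$ is covered by the sets $\operatorname{conv}\{\pm y_l:l\in\mathcal J\}$ with $|\mathcal J|=\nu$. By the Cauchy–Binet formula,
$$\operatorname{vol}\mathcal P\le\frac{2^\nu}{\nu!}\sum_{\mathcal J}|\det y_{\mathcal J}|\le\frac{2^\nu}{\nu!}\sum_{\mathcal I}|\det v_{\mathcal I}|\sum_{\mathcal J}|\det U_{\mathcal I\mathcal J}|,$$
where $\mathcal I$ runs over sets of $\nu$ time indices. Let $U_{\mathcal I}$ consist of the rows of $U$ indexed by $\mathcal I$. Cauchy–Schwarz, Cauchy–Binet and Hadamard's inequality give
$$\sum_{\mathcal J}|\det U_{\mathcal I\mathcal J}|\le\binom{2\nu}{\nu}^{1/2}\det(U_{\mathcal I}U_{\mathcal I}^T)^{1/2}\le2^\nu(\nu+1)^{\nu/2}.$$
Together with (5) and $\mathcal H\subseteq2\mathcal P$, this proves the first bound. The second follows from $\nu!\ge\sqrt{2\pi\nu}\,(\nu/e)^\nu$ and $(1+1/\nu)^\nu\le e$. The bound on $\kappa$ follows from $\kappa^{-\nu}\le\varphi$.

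**Sharpness of the Order:** For the stated poles, $f_c=p/(\lambda-z^\nu)$ with $\deg p<\nu$, so $\|f_c\|_1=\|p\|_1/(\lambda-1)$. At the $\nu$th roots of unity, $|f_c|=|p|/(\lambda-1)$. By Parseval's identity, the mean of $|p|^2$ over those points is at least $\|p\|_1^2/\nu$. Hence $\kappa\le\sqrt\nu$. ∎

**Remark 4.** Theorem 3 settles the growth rate, but its constant is not optimized. The bound $\kappa\ge\sqrt\nu/(4e)$ exceeds one only for $\nu\ge119$.

### C. Sharp Volume Bound for Positive Poles

Theorem 2 gives $\varphi\ge(2\nu-1)^{-\nu}$ for all poles. For positive poles the exact constant can be found.

**Theorem 4.** *If all unstable poles are real and positive, then $\varphi\ge1/\nu!$. This constant cannot be improved for any $\nu$.*

*Proof.* Sharpness follows from (7). In coordinates where $G=(1,z,\dots,z^{\nu-1})^T/a(z)$, both bodies depend continuously on the poles. We may therefore assume that the poles are distinct.

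Put $\alpha_i=1/\lambda_i$ and $\theta_i=(1-\alpha_i)/(1+\alpha_i)$. Use coordinates in which $G_i(z)=(1-\alpha_i)/(1-\alpha_iz)$.

**Controllable Volume:** Each absolute determinant in (5) is $\Delta(\alpha)\prod_i(1-\alpha_i)$ times a Schur polynomial in $\alpha$, which is positive. Each Schur polynomial occurs once. Their sum is $\prod_i(1-\alpha_i)^{-1}\prod_{i<k}(1-\alpha_i\alpha_k)^{-1}$ [17, Ch. I.5, Ex. 4]. This gives a known formula (cf. [18]):
$$\operatorname{vol}\mathcal Z=2^\nu\prod_{i<k}\frac{|\alpha_i-\alpha_k|}{1-\alpha_i\alpha_k}=\frac{2^\nu\Delta(\theta)}{\Omega},\qquad \Omega=\prod_{i<k}(\theta_i+\theta_k).\tag{10}$$

**An Inscribed Cross-Polytope:** With $s=(1-z)/(1+z)$,
$$f_c=(1+s)\sum_i\frac{c_i\theta_i}{s+\theta_i}=(1+s)\frac{p(s)}{q(s)},\qquad q(s)=\prod_i(s+\theta_i).$$
Hence $\|f_c\|_\infty\ge|p(j\omega)/q(j\omega)|$ for all real $\omega$. Evaluating $p$ at the points $-\theta_i$ shows that the map from $c$ to the coefficients of $p$ has absolute determinant $q(0)\Delta(\theta)$.

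Write $q(j\omega)=q_e(\omega^2)+j\omega q_o(\omega^2)$, and likewise for $p$. Let $m=\lfloor\nu/2\rfloor$ and $l=\nu-1-m$. Then $\deg q_e=m$, $\deg q_o=l$, $\deg p_e\le l$ and $\deg p_o\le m-1$.

Since $q$ is Hurwitz, the Hermite–Biehler theorem [19, Ch. XV] says that the zeros $\eta_k$ of $q_e$ and $\xi_i$ of $q_o$ interlace:
$$\xi_0\doteq0<\eta_1<\xi_1<\eta_2<\cdots.$$
At these values of $\omega^2$, the real part of $p/q$ equals
$$\frac{p_e(\xi_i)}{q_e(\xi_i)}\quad(0\le i\le l),\qquad \frac{p_o(\eta_k)}{q_o(\eta_k)}\quad(1\le k\le m).$$
These are $\nu$ linear functionals of $c$ bounded by $\|f_c\|_\infty$, so they represent points of $\mathcal H$. If $D$ is the absolute determinant of these points, then $\operatorname{vol}\mathcal H\ge2^\nu D/\nu!$.

**The Determinant:** Two Vandermonde determinants and $q_e(\xi_0)=q(0)$ give
$$D=\frac{\Delta(\theta)\,\Delta(\xi_0,\dots,\xi_l)\,\Delta(\eta)}{\prod_{i=1}^l|q_e(\xi_i)|\,\prod_{k=1}^m|q_o(\eta_k)|}.$$
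Let $\Pi=\prod_{i=1}^l\prod_{k=1}^m|\xi_i-\eta_k|$. The denominator is $\Pi$ times the absolute resultant of $q_e$ and $q_o$. That absolute resultant is the Hurwitz determinant of $q$ of order $\nu-1$, which equals $\Omega$ by Orlando's formula [19, Ch. XV].

Interlacing gives
$$|\xi_i-\eta_k|\le\xi_i-\xi_{k-1}\quad(k\le i),\qquad |\xi_i-\eta_k|\le\eta_k-\eta_i\quad(k>i).$$
Because $m-1\le l\le m$, the right-hand sides list every factor of $\Delta(\xi_0,\dots,\xi_l)\Delta(\eta)$ exactly once. Thus $D\ge\Delta(\theta)/\Omega$, and (10) completes the proof. ∎

## V. The Data-Driven Region

Let $\mathcal C$ be the polytope of plants consistent with the data in [2]. It contains the true plant $(A,B)$. Let $\mathcal F(\mathcal C)$ be the set of states at which (2) has a solution common to all plants in $\mathcal C$.

Proposition 1 extends to this robust program with the same proof, because new data only shrink $\mathcal C$. The feasible set of any sufficient relaxation, including the sum-of-squares one in [2], lies inside $\mathcal F(\mathcal C)$.

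**Corollary 2.** *Let $r=\sup_{(A',B')\in\mathcal C}\|[A'-A,\ B'-B]\|$.*

1. *For every data record, $\mathcal F(\mathcal C)\subseteq\mathbb R^{n-\nu}\times\operatorname{int}\mathcal H$.*
2. *Each compact subset of $\mathcal F$ lies in $\mathcal F(\mathcal C)$ once $r$ is small enough.*
3. *If $\nu=n$, there is a constant $C=C(A,B)$ such that $(1-Cr)\mathcal H\subseteq\mathcal F(\mathcal C)$ whenever $0<r<1/C$.*

*Proof.* The first claim follows from Theorem 1. If $r<\infty$, then $\mathcal C$ is compact, and the equivalence in Lemma 1 holds with $L\succ0$ required on all of $\mathcal C$. In particular, $\mathcal F(\mathcal C)$ is convex.

A compact subset of $\mathcal F$ lies in the convex hull of finitely many points of $\mathcal F$. Their strict solutions of (3) survive small changes of the plant, which proves the second claim.

For the third, convex combinations of (6) give each $x\in\mathcal H$ a nonstrict solution with $\|[S\ \ Y^T]\|\le\mu$, where $\mu$ is independent of $x$. Fix a solution at the origin with $L\succeq\mu_0I$, $\mu_0>0$, and enlarge $\mu$ to bound it too. Combining the two with weights $1-t$ and $t$ gives a solution at $(1-t)x$ with $L\succeq t\mu_0I$. Changing the plant within $\mathcal C$ changes $L$ by at most $r\mu$ in norm. Take $t=Cr$ with $C=2\mu/\mu_0$. ∎

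Data that identify the plant therefore remove the loss caused by uncertainty. No amount of data removes the losses of Section IV.

## VI. EXAMPLES

**Example 1.** Let
$$A=\begin{bmatrix}0&-\rho\\ \rho&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
The experiment in [2] uses $\rho=0.99$. For $0\le\rho\le1$, every state is feasible. For $\rho>1$, we have $G(z)=(\rho,-z)^T/(z^2+\rho^2)$, and $\mathcal Z$ is the rectangle with half-widths $\rho/(\rho^2-1)$ and $1/(\rho^2-1)$. The frequency $z=j$ generates its inscribed ellipse. As $\rho\downarrow1$, $(\rho^2-1)\|f_c\|_\infty\to\|c\|$, so $\kappa\to\sqrt2$ and $\varphi\to\pi/4$.

**Example 2.** Let $A=\operatorname{diag}(2,1.1)$, $B=(1,0.1)^T$ and $c=(-4,7)^T$. Then
$$f_c(z)=\frac{3}{2-z}\cdot\frac{1.1z-1}{1.1-z}.$$
The second factor is all-pass, so every feasible state satisfies $|c^Tx|<3$.

In (4), take $u_k=1$ for $k<3$ and $u_k=-1$ afterwards. This gives
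$$\bar x=(-0.75,\ 2/1.331-1)^T\in\mathcal Z,\qquad c^T\bar x>6.51.$$
Hence $2.17<\kappa\le3$. The state $0.48\,\bar x\approx(-0.360,0.241)^T$ can be steered to zero with $|u|\le1/2$. Yet (2) is infeasible there, even with the full input range and an exact model.

## VII. CONCLUSIONS

For stabilizable single-input plants, the feasible region of the receding-horizon LQR of [2] is determined by the convex hull of the sinusoidal steady states of the unstable subsystem. The dilation needed to cover the null controllable region lies between $\sqrt\nu/(4e)$ and $2\nu-1$. The upper constant and the lower order are sharp.

Two limitations remain. The convergence statement assumes disturbance-free execution, and the data-driven region is bounded from both sides rather than computed exactly. Open questions include whether $\varphi\ge1/\nu!$ holds for complex and negative poles, and what the sharp constants are for several inputs.
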